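\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\diag}{\mathrm{diag}}

\title{\bf A Short Proof of the Identifiability of the Degree-Corrected Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park, Zhao and Hao proved that a degree-corrected stochastic block model without self-loops determines its parameters, up to relabeling and rescaling the communities, when no community has fewer than three members. This note gives a short, self-contained proof based on one comparison of two rows. The proof needs no eigendecomposition and no recovery of the missing diagonal, and it uses the size condition for only one of the two parameter systems.
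\end{abstract}

\section{Introduction}
In the Stochastic Block Model \citep{holland1983}, the chance that two nodes are linked depends only on the communities they belong to. All members of a community therefore have the same expected degree, which is seldom realistic. The Degree-Corrected Stochastic Block Model (DCSBM) of \citet{karrer2011} removes this restriction by giving each node a positive weight. Its parameters have two evident ambiguities: the communities can be renamed, and a common factor can be moved from the weights of a community into the matrix of connection intensities.

\citet{park2024} pointed out that ruling out further ambiguities takes some care, because a network without self-loops reveals only the off-diagonal part of the underlying low-rank matrix. Their main theorem says that no further ambiguity occurs if all communities have three or more members. Their proof, the only one we know of the theorem in this form, first recovers the diagonal. It then identifies the parameters from an eigendecomposition, with the help of three lemmas on partitions.

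We prove the theorem directly, by comparing rows $i$ and $j$ of the expected adjacency matrix outside columns $i$ and $j$. This comparison is not our invention. \citet[Proposition 2]{park2024} use it, separately from their main theorem, to identify the partition alone. It also appears in variable clustering \citep{bunea2020} and in factor analysis, where \citet[Proposition 1]{bing2020} use it to detect parallel rows of a loading matrix when the factor covariance is positive definite. Our observation is that, if one keeps the constant of proportionality, the comparison yields the labels and the scaling factors in the same step. The whole theorem follows, and both stages of the original proof can be dropped. A few more lines then show exactly which parameter systems are identifiable.

\section{Model Description}
We adopt the setting of \citet{park2024}, and write $[n]=\{1,\dots,n\}$. A \emph{parameter system} $\{Z,\Theta,B\}$ on $n$ nodes and $K$ communities has three parts.

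\begin{enumerate}
\item \textbf{Memberships $Z$}: node $i$ has a label $z_i\in[K]$, and every label is used. The $n\times K$ matrix $Z$ has $Z_{ik}=1$ if $z_i=k$, and zeros elsewhere.

\item \textbf{Degree parameters $\Theta$}: node $i$ has a weight $\theta_i>0$, and $\Theta=\diag(\theta_1,\dots,\theta_n)$.

\item \textbf{Connection intensities $B$}: this is a nonsingular symmetric $K\times K$ matrix. We denote its $k$-th row by $B_{k\cdot}$.
\end{enumerate}

The adjacency matrix $A$ has zero diagonal, and $\mathbb{E}[A]$ agrees with $\Theta ZBZ^\top\Theta$ off the diagonal. Two systems $\{Z,\Theta,B\}$ and $\{\tilde Z,\tilde\Theta,\tilde B\}$, with the same $n$ and $K$, \emph{define the same model} if
\begin{equation}\label{same}
\theta_i\theta_mB_{z_iz_m}=\tilde\theta_i\tilde\theta_m\tilde B_{\tilde z_i\tilde z_m}\qquad\text{for all } i\neq m.
\end{equation}
We call them \emph{equivalent} if
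\begin{equation}\label{matrixform}
\tilde Z=ZP,\qquad \tilde\Theta=\Theta\,\diag(ZD^{-1}1_K),\qquad \tilde B=P^\top DBDP
\end{equation}
for some permutation matrix $P$ and positive diagonal matrix $D$, both $K\times K$, where $1_K$ is the all-ones vector. Encode $P$ by the permutation $\sigma$ of $[K]$ with $P_{\sigma(k)k}=1$, and encode $D$ by the positive numbers $d_k=D_{\sigma(k)\sigma(k)}$. Entry by entry, \eqref{matrixform} then reads
\begin{equation}\label{entryform}
z_i=\sigma(\tilde z_i),\qquad \theta_i=d_{\tilde z_i}\tilde\theta_i,\qquad \tilde B_{kl}=d_kd_lB_{\sigma(k)\sigma(l)}
\end{equation}
for all $i\in[n]$ and $k,l\in[K]$. A system is \emph{identifiable} if it is equivalent to every system that defines the same model.

\section{The Identifiability Problem for the DCSBM}
\subsection{Counterexamples}
Small communities can destroy identifiability in two ways. The constructions below are general forms of Examples 3 and 2 of \citet{park2024}. They explain why a size condition is imposed, but the proof of the main theorem does not use them. In both we take $\tilde Z=Z$, so \eqref{entryform} could hold only with $\sigma$ equal to the identity.

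\begin{example}\label{single}
Suppose community $k$ has one member. Keep $\tilde\Theta=\Theta$, and form $\tilde B$ by changing $B_{kk}$ slightly, so that $\tilde B$ is still nonsingular. Then \eqref{same} holds, since $B_{kk}$ does not occur in it. The systems are not equivalent, because \eqref{entryform} would force $d_1=\dots=d_K=1$ and hence $\tilde B=B$.
\end{example}

\begin{example}\label{pair}
Suppose community $k$ consists of two nodes $i$ and $j$, and $B_{kl}=0$ for all $l\neq k$. Put $\tilde\theta_i=\theta_i/2$ and $\tilde\theta_j=2\theta_j$, and keep all other parameters. Then \eqref{same} holds, since these two weights matter only through their product. The systems are not equivalent, because \eqref{entryform} would force both $d_k=2$ and $d_k=1/2$.
\end{example}

\subsection{Identifiability of the DCSBM}
The following result contains Theorem 1 of \citet{park2024}, where the size condition is assumed for both systems.

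\begin{condition}\label{three}
Every community of $\{Z,\Theta,B\}$ contains three or more nodes.
\end{condition}

\begin{theorem}\label{main}
Let $\{Z,\Theta,B\}$ satisfy Condition \ref{three}. A parameter system $\{\tilde Z,\tilde\Theta,\tilde B\}$ defines the same model as $\{Z,\Theta,B\}$ if and only if \eqref{matrixform} holds for some permutation matrix $P$ and positive diagonal matrix $D$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{main}:} Substituting \eqref{entryform} into \eqref{same} gives the ``if'' part. For the converse, put $r_i=\theta_i/\tilde\theta_i>0$, so that \eqref{same} becomes
\begin{equation}\label{ratio}
\tilde B_{\tilde z_i\tilde z_m}=r_ir_mB_{z_iz_m}\qquad\text{for all } i\neq m.
\end{equation}
Suppose $\tilde z_i=\tilde z_j$. Replacing $i$ by $j$ does not change the left side of \eqref{ratio}, so
\begin{equation}\label{rows}
r_iB_{z_iz_m}=r_jB_{z_jz_m}\qquad\text{for all } m\notin\{i,j\}.
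\end{equation}
By Condition \ref{three}, the label $z_m$ in \eqref{rows} takes every value in $[K]$. Hence $r_iB_{z_i\cdot}=r_jB_{z_j\cdot}$. The rows of $B$ are linearly independent, so
\[
z_i=z_j\qquad\text{and}\qquad r_i=r_j.
\]

Thus $z_i$ and $r_i$ depend only on $\tilde z_i$, say $z_i=\sigma(\tilde z_i)$ and $r_i=d_{\tilde z_i}$. These are the first two equations of \eqref{entryform}. The map $\sigma:[K]\to[K]$ is onto because $Z$ uses every label, so it is a permutation. Finally, given $k,l\in[K]$, Condition \ref{three} provides nodes $i\neq m$ with $z_i=\sigma(k)$ and $z_m=\sigma(l)$. Then $\tilde z_i=k$ and $\tilde z_m=l$, and \eqref{ratio} is the third equation of \eqref{entryform}. \hfill$\Box$

\subsection{Additional remarks}
Example \ref{pair} shows that ``three'' cannot be replaced by ``two'' in Condition \ref{three}. In this sense the condition is necessary, as \citet{park2024} state. An individual system can nevertheless be identifiable without it, and the proof above shows that Examples \ref{single} and \ref{pair} are the only obstructions.

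\begin{condition}\label{two}
Every community of $\{Z,\Theta,B\}$ contains two or more nodes, and every community $k$ with exactly two nodes has $B_{kl}\neq0$ for some $l\neq k$.
\end{condition}

\begin{proposition}\label{exact}
A parameter system is identifiable if and only if it satisfies Condition \ref{two}.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{exact}:} If Condition \ref{two} fails, then Example \ref{single} or Example \ref{pair} applies. Suppose it holds. The proof of Theorem \ref{main} used Condition \ref{three} twice, and the second use needs only two nodes in each community. The first use was to deduce $z_i=z_j$ and $r_i=r_j$ from \eqref{rows}. Unless $\{i,j\}$ is itself a community of $Z$, every community has a member outside $\{i,j\}$, and that deduction is unchanged. If $\{i,j\}$ is community $k$, then $z_i=z_j=k$ already. Choose $l\neq k$ with $B_{kl}\neq0$ and a node $m$ with $z_m=l$. Then \eqref{rows} gives $r_iB_{kl}=r_jB_{kl}$, so $r_i=r_j$. \hfill$\Box$

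\medskip

Conditions \ref{three} and \ref{two} are counterparts of the classical three-indicator and two-indicator rules of confirmatory factor analysis \citep{bollen1989}. Those rules take the assignment of variables to factors as given, whereas here $Z$ is unknown.

The rank assumption can also be weakened. The proof of Theorem \ref{main} never uses the rank of $\tilde B$. For $B$, it needs only that no row is zero or a positive multiple of another row; see \citet{gulikers2015} and \citet{agterberg2022} for earlier conditions of this kind. Moreover, if the second system is allowed $\tilde K$ communities, the same argument produces an onto map $\sigma:[\tilde K]\to[K]$, so $\tilde K\geq K$. When both systems satisfy Condition \ref{three} and this assumption on rows, exchanging their roles gives $\tilde K=K$. The number of communities is then identified as well.

\section{Conclusion}
The identifiability of the DCSBM rests on two facts: deleting two nodes cannot empty a community of three, and distinct rows of a nonsingular matrix are not proportional. Together they determine the labels and the scaling factors directly from the off-diagonal means. Like the original proof, the argument involves only $\mathbb{E}[A]$, so it covers binary, count-valued and weighted edges alike.

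\end{document}
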